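# Approximation Schemes for Polyhedral Convex Stochastic Dynamic Programs: A Dichotomy in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite-horizon stochastic dynamic programs with real actions, deterministic linear dynamics perturbed by independent, finitely supported additive noise, and explicitly given nonnegative convex piecewise-linear costs on actions and on states. The state has fixed dimension $d$. Of its coordinates, $k$ are controlled and the others evolve exogenously. We give a Fully Polynomial Time Approximation Scheme (FPTAS) when $k=1$ or $d\le 2$. For every other pair $(d,k)$, we show that it is PSPACE-hard even to decide whether the optimal cost is zero. In particular, production planning on one machine, with linear costs and demands that may be correlated across products, has an FPTAS for two products and is PSPACE-hard to approximate for three.

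## 1 Introduction

**Convex dynamic programming.** Halman, Klabjan, Li, Orlin and Simchi-Levi [HKL+14] gave an FPTAS for stochastic dynamic programs (DPs) with a scalar state, linear dynamics and convex costs. Solving such programs exactly is #P-hard [HKM+09]. Their scheme stores each value function, up to a factor $K$, by means of a small *$K$-approximation set*.

They also identified an obstacle to vector states: bivariate discretely convex functions need not have succinct approximations. Halman and Nannicini [HN19] extended this to convex-extensible functions, and ruled out a PTAS for a two-dimensional model whose costs are given by oracles.

**The question.** Both obstacles use cost functions with exponentially long descriptions. In most applications the costs have a few linear pieces, and it is the recursion that makes the value functions complicated. We therefore ask:

> If the costs are written down explicitly, how many dimensions does the recursion itself need in order to defeat approximation?

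There are two kinds of dimension. *Stocks* are controlled by the decision maker. *World variables*, such as demand forecasts, are not. Let $d$ be the dimension of the state and $k$ the number of stocks.

**Our results.** We answer the question for every fixed $(d,k)$ in the model of Section 3. Its actions are real, its noise is additive, and its single-period cost is an action cost plus a state cost. The case $d=1$ is essentially known [HKL+14, HN19].

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $k=1$ | FPTAS | FPTAS | FPTAS |
| $k\ge2$ | – | FPTAS | PSPACE-hard to approximate |

Table 1: The dichotomy.

The scheme is deterministic and returns a feasible policy. Its error is purely relative, even when the optimum is zero.

**Our approach.** A value function may have exponentially many creases, so we count only their *directions*. Suppose that a nonnegative convex piecewise-linear function $\varphi$ on $\mathbb R^d$ has $m$ crease directions. We prove that for every $\tau>0$ there is a polyhedron $P$ with $m^{O(1)}$ facets such that

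$$\{\varphi\le\tau\}\subseteq P\subseteq\{\varphi\le 2^{d-1}\tau\}.$$

This coarse description forces a greedy cutting-plane procedure to reach any relative accuracy quickly. When $k=1$ or $d\le2$, the recursion creates only polynomially many directions. With two stocks and one world variable, it can add and compare shifted copies of a function stored in the boundary of the zero-cost region. This is enough to evaluate quantified formulas.

**Applications.** All quantities below are divisible.

1. *Two interacting stocks.* We obtain an FPTAS for two products with shared capacities, or two stores with lossy transfers. The joint costs may be arbitrary nonnegative convex piecewise-linear functions, with no submodularity assumption.
2. *One item with autoregressive demand.* For a fixed order $p$, take the last $p$ demands as world variables. This gives an FPTAS with order capacities and convex piecewise-linear costs. There may be exponentially many world states, whereas the world-driven model of [HKL+14] lists them.
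3. *Three products on one machine.* The nonstationary version of the shared-capacity model of Evans [Eva67] is PSPACE-hard to approximate with three products, linear costs and at most three demand vectors per period.

**Other earlier work.** For fixed-dimensional $L^\natural$-convex DPs, Chen, Dawande and Janakiraman [CDJ14] obtain additive error in pseudo-polynomial time. Bounds for dual dynamic programming [PP91, Lan22] also depend on numerical Lipschitz constants and diameters. They give relative guarantees when stage costs are bounded away from zero [ZS20]. Our running time depends on these magnitudes only through their logarithms. Girard [Gir26] uses rigidity of crease directions in an exact recursion for co-located energy stores. The standard tools we borrow are credited where they appear.

**Organization of the paper.** Sections 2 and 3 contain the definitions and main theorems. Section 4 studies functions with few crease directions, and Section 5 approximates them. Section 6 establishes two invariants of the recursion, which lead to the FPTAS in Section 7. Section 8 treats variations of the model, and Section 9 concludes. The hardness theorem is proved in the Appendix.

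## 2 Preliminaries

### 2.1 Notation

We write $x^+=\max\{x,0\}$, and $\mathbb R^+$ for the nonnegative reals. The set $\mathbb Z^d/Q$ consists of the vectors whose coordinates are multiples of $1/Q$. Logarithms are in base two. Unmarked norms and Lipschitz constants refer to $\ell_\infty$. Constants in $O(\cdot)$ and degrees of polynomials may depend on $d$.

### 2.2 $N$-convex functions

A finite family of hyperplanes divides space into *faces*, on each of which all the defining affine functions have constant sign. The open faces are *cells*. The family *carries* a continuous function if the function is affine on every cell, and hence on the closure of every face.

**Definition 2.1.** Let $N\subset\mathbb R^d$ be finite. A function $\varphi:\mathbb R^d\to\mathbb R$ is *$N$-convex* if it is convex and is carried by hyperplanes whose normals are multiples of vectors in $N$.

The number of hyperplanes is unrestricted. Translations and nonnegative linear combinations preserve $N$-convexity.

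## 3 Model statement

Fix $1\le k\le d$, and write $Bx=(x,0)\in\mathbb R^d$ for $x\in\mathbb R^k$. A rational initial state $I_1$ is given. In period $t=1,\dots,T$ we observe $I_t$ and choose a real action $x_t\in X_t$. The state then becomes

$$I_{t+1}=A_tI_t+Bx_t-D_t,$$

and we pay $c_t(x_t)+h_t(I_{t+1})$. The optimal expected cost is $z^*=z_1(I_1)$, where $z_{T+1}\equiv0$ and

$$z_t(I)=\min_{x\in X_t}\big\{c_t(x)+E\,(h_t+z_{t+1})(A_tI+Bx-D_t)\big\}.\tag{1}$$

We call this a *$(d,k)$-program* if the following conditions hold. The data are listed period by period, in binary.

**Condition 1.** Each $A_t$ is a deterministic rational matrix whose lower-left $(d-k)\times k$ block is zero. Thus stocks do not influence world variables.

**Condition 2.** The vectors $D_1,\dots,D_T$ are independent. Each is given by a list of rational values and probabilities. The coordinates of one $D_t$ may be dependent.

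**Condition 3.** Each $X_t$ is a nonempty polytope given by rational inequalities. Each $c_t$ and $h_t$ is the maximum of zero and a given list of rational affine functions.

**Theorem 3.1.** *Fix $(d,k)$ with $k=1$ or $d\le2$. Given a $(d,k)$-program and $0<\epsilon<1$, one can compute a number $V$ with $z^*\le V\le(1+\epsilon)z^*$, and a policy of expected cost at most $(1+\epsilon)z^*$. The computation, and each decision of the policy, take deterministic time polynomial in the input size and $1/\epsilon$.*

In the *three-product problem*, a machine makes amounts $x^1,x^2,x^3\ge0$ in each period, subject to $x^1+x^2+x^3\le C$. Demands are nonnegative and satisfy Condition 2, and unmet demand is backlogged. Production, holding and backlog costs are linear and nonnegative. Production costs may depend on the product and the period.

**Theorem 3.2.** *Consider either the three-product problem, or $(d,k)$-programs for any fixed $d\ge3$ and $k\ge2$. It is PSPACE-hard to decide whether $z^*=0$. For every fixed $\nu<1$, it is also PSPACE-hard to approximate $z^*$ within a factor $2^{\mathcal L^\nu}$ on instances of length $\mathcal L$ with $z^*>0$. Both statements hold when every $A_t$ is the identity and every $D_t$ takes at most three values.*

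## 4 Calculus of $N$-convex functions

Our first rule is familiar for sums of convex functions of linear forms [MSW04].

**Proposition 4.1 (parallelogram inequality).** *Let $\varphi$ be $N$-convex, and suppose $(v\cdot a)(v\cdot b)\ge0$ for all $v\in N$. Then for every $y$,*

$$\varphi(y+a)+\varphi(y+b)\le\varphi(y)+\varphi(y+a+b).$$

*Proof.* For almost every $p$, the segment from $p$ to $p+b$ has both ends in cells and crosses the hyperplanes one at a time. At a crossing with normal $v\in N$, continuity implies that the gradient changes by a multiple $\kappa v$. Convexity along the segment gives $\kappa(v\cdot b)\ge0$. Since $v\cdot b\neq0$, the hypothesis gives $\kappa(v\cdot a)\ge0$.

Hence $\nabla\varphi(p+b)\cdot a\ge\nabla\varphi(p)\cdot a$ for almost every $p$. Integrating over $p=y+\lambda a$, $0\le\lambda\le1$, proves the inequality for almost every $y$. Continuity extends it to all $y$. □

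We next track creases through a minimization, in the manner of Fourier–Motzkin elimination. Let $\varphi:\mathbb R^d\to\mathbb R^+$ and $c:\mathbb R^k\to\mathbb R^+$ be convex functions, each carried by finitely many hyperplanes. Let $X\subseteq\mathbb R^k$ be a nonempty polyhedron. In this section $B$ may be any $d\times k$ matrix. Put

$$\psi(y)=\inf_{x\in X}\{c(x)+\varphi(y+Bx)\}.\tag{2}$$

Form a list of equations $\ell_i(y,x):=p_i\cdot y+q_i\cdot x-\beta_i=0$, of two kinds.

- Each hyperplane $v\cdot y=\beta$ of $\varphi$ gives a *moving* equation, with $(p_i,q_i,\beta_i)=(v,B^{\mathsf T}v,\beta)$.
- Each hyperplane of $c$, each inequality of $X$, and each coordinate hyperplane of $\mathbb R^k$ gives a *fixed* equation, with $p_i=0$.

A *basis* is a set $J$ of $k$ indices whose vectors $q_j$ are independent. Let $x_J(y)$ be the solution of its equations, which is affine in $y$. For $i\notin J$, write $q_i=\sum_{j\in J}\mu_jq_j$. Then

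$$\ell_i(y,x_J(y))=\Big(p_i-\sum_{j\in J}\mu_jp_j\Big)\cdot y-\Big(\beta_i-\sum_{j\in J}\mu_j\beta_j\Big).\tag{3}$$

**Proposition 4.2 (minimization).** *For every $y$, the infimum in (2) is attained at some $x_J(y)$. The function $\psi$ is convex, and is carried by the zero sets of the nonconstant functions (3).*

*Proof.* Fix $y$. The signs of the functions $\ell_i(y,\cdot)$ divide $X$ into finitely many relatively open polyhedra. On the closure of each, the objective is affine and nonnegative. Each closure lies in an orthant, so its minimum is attained at a vertex. Every such vertex has the form $x_J(y)$.

Partial minimization preserves convexity, so $\psi$ is convex. Let $\Omega$ be a cell of the stated family of zero sets. For each $J$, the signs of all $\ell_i(y,x_J(y))$ are constant on $\Omega$. Therefore $x_J(y)$ is feasible either throughout $\Omega$ or nowhere in it, and its objective value is affine on $\Omega$. So on $\Omega$ the function $\psi$ is a minimum of affine functions. It is both concave and convex there, and hence affine. □

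**Corollary 4.3.** *Let $\varphi$ in (2) be $N$-convex.*

1. *Let $k=1$, and let $B$ be the column $r$. Then $\psi$ is $N'$-convex, where $N'$ consists of $N$ and one vector $(w\cdot r)v-(v\cdot r)w$ for each pair $v,w\in N$ with $v\cdot r\ne0\ne w\cdot r$.*
2. *Let $d=k=2$, and let $B$ be the identity. If $N$ also contains the vectors $q_i$ of the fixed equations, then $\psi$ is $N$-convex.*

*Proof.* In the first case, the normal in (3) is $p_i-(q_i/q_j)p_j$. This is a multiple of a vector in $N$ unless both equations are moving and $q_i\ne0$. In that event it is a multiple of one of the listed combinations.

In the second case, the relation $q_i-\sum_j\mu_jq_j=0$ has three terms. The normal in (3) is the sum of its moving terms, and so it is also minus the sum of its fixed terms. One of these two sums has at most one term. □

Define $s_1(m)=2$ and $s_d(m)=(m+2)\,s_{d-1}(m^2)$. For fixed $d$, this is a polynomial in $m$.

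**Theorem 4.4 (Sandwich Theorem).** *Let $\varphi:\mathbb R^d\to\mathbb R^+$ be $N$-convex, where $|N|\le m$ and $m\ge1$. For every $\tau>0$ there is a polyhedron $P$, defined by at most $s_d(m)$ inequalities, such that*

$$\{\varphi\le\tau\}\subseteq P\subseteq\{\varphi\le2^{d-1}\tau\}.$$

*Proof.* We use induction on $d$. For $d=1$ the sublevel set is an interval.

Let $d\ge2$, and let $\Pi$ be the plane of the first two coordinates. In $\Pi$ draw the two axes, and the line $\Pi\cap v^\perp$ for each $v\in N$ not orthogonal to $\Pi$. There are $p\le m+2$ lines. List their unit directions in cyclic order as $r_1,\dots,r_{2p}$, with indices modulo $2p$. By construction,

$$(v\cdot r_i)(v\cdot r_{i+1})\ge0\qquad\text{for all }v\in N\text{ and all }i.\tag{4}$$

For each line, with direction $r$, put $\varphi_r(y)=\min_{\lambda\in\mathbb R}\varphi(y+\lambda r)$. By Corollary 4.3, this function has at most $m+\binom m2\le m^2$ crease directions, and so does its restriction to $r^\perp$. The induction hypothesis gives a polyhedron $P_r\subseteq r^\perp$ for that restriction. Define

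$$P=\bigcap_r\,(P_r+\mathbb Rr).$$

It has at most $s_d(m)$ inequalities. Since $\varphi_r\le\varphi$, it contains $\{\varphi\le\tau\}$.

Now let $y\in P$, and put $\tau'=2^{d-2}\tau$. Call $r_i$ *good* if the ray $y+\mathbb R^+r_i$ contains a point where $\varphi\le\tau'$. We have $\varphi_r(y)\le\tau'$ for every $r$, so each pair of opposite directions contains a good one.

It follows that $r_i$ and $-r_{i+1}$ are both good for some $i$. This is clear if all directions are good. Otherwise, take a good $r_i$ followed by a direction that is not good.

Choose $a\in\mathbb R^+r_i$ and $b\in\mathbb R^+r_{i+1}$ with $\varphi(y+a)\le\tau'$ and $\varphi(y-b)\le\tau'$. By (4), Proposition 4.1 applies at $y-b$ and gives

$$\varphi(y)+\varphi(y-b+a)\le\varphi(y-b)+\varphi(y+a)\le2\tau'.$$

Since $\varphi\ge0$, we conclude that $\varphi(y)\le2^{d-1}\tau$. □

## 5 $K$-approximation sets in several variables

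In this section $S=[-R,R]^d$ with $R\ge1$, and $1<K\le2$. The function $\varphi:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz, with $L\ge1$. It satisfies $\eta\le\varphi\le U$ on $S$, where $0<\eta\le1$.

For a finite set $W$ of affine functions, let $\varphi_W$ be their maximum. We call $W$ a *$K$-approximation set* of $\varphi$ on $S$ if $\varphi_W\le\varphi\le K\varphi_W$ on $S$. In that case $K\varphi_W$ is a $K$-approximation function in the sense of [HKL+14].

To keep numbers short, we round tangents. Let

$$\delta=\frac{(K-1)\eta}{4(2dR+1)}.$$

Given a tangent $\ell(y)=g\cdot y+\beta$, round each coordinate of $g$ toward zero to a multiple of $\delta$. Replace $\beta$ by the largest multiple of $\delta$ not exceeding $\beta-dR\delta$. The resulting function $\hat\ell$ is $L$-Lipschitz, and

$$\ell-(K-1)\eta/4\le\hat\ell\le\ell\quad\text{on }S.\tag{5}$$

The next procedure is a cutting-plane method in the style of Kelley [Kel60], with a relative stopping test.

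> **Function ApxSet**$(\varphi,S,K,\eta)$
>
> 1. Let $W$ consist of the constant function $\eta$.
> 2. List the vertices of the polytopes $\{y\in S:\ell(y)=\varphi_W(y)\}$, for $\ell\in W$.
> 3. If a listed vertex $y$ has $\varphi(y)>K\varphi_W(y)$, add a rounded tangent at $y$ to $W$ and go to Step 2.
> 4. Return $W$.

Algorithm 1: Constructing a $K$-approximation set.

**Theorem 5.1.** *Suppose that $\varphi\le\psi\le2\varphi$ on $S$ for some nonnegative $N$-convex function $\psi$, where $|N|\le m$ and $m\ge2$. Then Algorithm 1 returns a $K$-approximation set after*

$$O\!\Big(m^{O(1)}\,(K-1)^{-d/2}\,\log\frac{2U}{\eta}\,\log^d\frac{4RL}{\eta}\Big)$$

*iterations. On all of $\mathbb R^d$, the function $\varphi_W$ is $L$-Lipschitz and at least $\eta$.*

The algorithm needs neither $\psi$ nor $N$, and $\varphi$ itself need not be $N$-convex. The proof borrows two standard devices: bases of maximum determinant [AK08], and the packing argument behind polytope approximation [Dud74, BI75].

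*Proof.* By (5), $\varphi_W\le\varphi$ on $S$ at all times. On each polytope of Step 2, the function $\varphi-K\varphi_W$ is convex and attains its maximum at a vertex. So the output is a $K$-approximation set. The last assertion holds by construction. It remains to count iterations.

Let $y_1,y_2,\dots$ be the selected points, and let $\ell_1,\ell_2,\dots$ be their unrounded tangents. For $i<j$ we have $\varphi(y_j)>K\hat\ell_i(y_j)$. Together with (5) and $1-1/K\ge(K-1)/2$, this gives

$$\varphi(y_j)-\ell_i(y_j)>\tfrac{K-1}{4}\,\varphi(y_j).\tag{6}$$

*Levels.* Fix a power of two $\tau$, and consider the selected points with $\tau/2<\varphi(y)\le\tau$. Only $O(\log(2U/\eta))$ values of $\tau$ occur, and all are at least $\eta$. Apply Theorem 4.4 to $\psi$ at level $2\tau$ to obtain $P$. Our points lie in $P\cap S$, on which $\varphi\le2^d\tau$. Put

$$\rho=\eta/L,\qquad P'=(P\cap S)+[-\rho,\rho]^d.$$

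Then $\varphi\le(2^d+1)\tau$ on $P'$. As $d$ is fixed, $P'$ has $m^{O(1)}$ vertices and facets.

Write the facet inequalities as $\sigma_f(y)\ge0$, where the affine function $\sigma_f$ has gradient $a_f$ with $\|a_f\|_1=1$. At each of our points, $\rho\le\sigma_f(y)\le4R$ for all $f$.

*Classes.* For each point $y$, choose $d$ facets that maximize the absolute determinant of the vectors $a_f/\sigma_f(y)$. The *class* of $y$ records these facets and their exponents $e_f=\lfloor\log\sigma_f(y)\rfloor$. Each level has $O(m^{O(1)}\log^d(4RL/\eta))$ classes.

Fix a class, and use the $d$ affine coordinates $\xi_f=2^{-e_f}\sigma_f$. Every point $y$ of the class has $\xi(y)\in[1,2)^d$.

Suppose that $\|\xi(y')-\xi(y)\|\le1/d$. Then $|a_f\cdot(y'-y)|\le\sigma_f(y)/d$ for the chosen facets. By Cramer's rule and maximality, every vector $a_f/\sigma_f(y)$ is a combination of the chosen ones with coefficients in $[-1,1]$. Hence $|a_f\cdot(y'-y)|\le\sigma_f(y)$ for all facets, and so $y'\in P'$.

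For $y_i$ in the class, let $\gamma_i$ be the gradient of $\ell_i/\tau$ in the coordinates $\xi$. The function $\ell_i/\tau$ is positive at $y_i$, and is at most $2^d+1$ on the cube of radius $1/d$ just considered. Therefore $\|\gamma_i\|_1\le d(2^d+1)$.

*Packing.* Let $y_i,y_j$ be in the class, with $i<j$, and write $\xi^i=\xi(y_i)$. By (6) and the inequality $\ell_j(y_i)\le\varphi(y_i)$,

$$\frac{K-1}{8}<(\gamma_j-\gamma_i)\cdot(\xi^j-\xi^i)\le\frac14\big\|(\xi^j+\gamma_j)-(\xi^i+\gamma_i)\big\|_2^2 .$$

So the points $\xi^i+\gamma_i$ are more than $\sqrt{(K-1)/2}$ apart, and they lie in a cube whose size depends only on $d$. Each class therefore has $O((K-1)^{-d/2})$ points. □

## 6 From $N$-convex functions to dynamic programming

Throughout Sections 6 and 7, either $k=1$ or $d=k=2$.

We may assume that all data other than probabilities are integers. Indeed, let $\kappa$ be a common denominator of these data. Use $\kappa^tI_t$ as the state and $\kappa^{t+1}x_t$ as the action, and multiply all costs by $\kappa^{T+2}$.

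The *input hyperplanes* of period $t$ are those where two pieces of $h_t$ or of $c_t$ agree, those defining $X_t$, and the coordinate hyperplanes of $\mathbb R^k$. Their total number over all periods, $m_0$, is polynomial in the input size.

Recursion (1) consists of three operations:

$$\varphi_t(y)=E\,(h_t+z_{t+1})(y-D_t),\qquad \psi_t(y)=\min_{x\in X_t}\{c_t(x)+\varphi_t(y+Bx)\},\qquad z_t(I)=\psi_t(A_tI).$$

**Proposition 6.1 (Direction Invariant).** *One can compute in polynomial time sets $N_t$ of primitive integer vectors such that $z_t$ is $N_t$-convex and $|N_t|\le m_0+Tm_0^2$.*

*Proof.* Start with $N_{T+1}=\emptyset$ and work backward. The first operation adds only the normals of $h_t$. The third replaces each normal $v$ by $A_t^{\mathsf T}v$, which is discarded if it is zero. If $d=k=2$, the second operation adds only input normals, by Corollary 4.3(2). In this case $|N_t|\le m_0$.

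Let $k=1$, and call a normal *active* if its first coordinate is nonzero. By Condition 1, $A_t^{\mathsf T}$ maps inactive normals to inactive normals. By Corollary 4.3(1), the second operation combines only pairs of active normals, and the results are inactive. So there are never more than $m_0$ active normals, and each period creates at most $m_0^2$ combinations.

Up to scaling, each normal arises from at most two input normals, by products with the matrices $A_s^{\mathsf T}$ and at most one combination. Its binary length is therefore polynomial. □

**Proposition 6.2 (Integrality Invariant).** *One can compute in polynomial time positive integers $Q_0,\dots,Q_T$, each dividing the next, with the following property. For every $I\in\mathbb Z^d/Q_{t-1}$, the minimum in (1) is attained in $\mathbb Z^k/Q_t$.*

*Proof.* Consider the equations $\ell_i=0$ for the minimization that defines $\psi_t$. There may be exponentially many. However, by Proposition 6.1 their coefficient vectors $(p_i,q_i)$ come from a list of integer vectors computable in polynomial time.

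For every choice of coefficient vectors for a basis $J$, record the absolute determinant $\theta_J$ of $(q_j)_{j\in J}$. For every further coefficient vector $(p_i,q_i)$, record the greatest common divisor of the entries of the integer vector

$$\theta_J\,A_t^{\mathsf T}\Big(p_i-\sum_{j\in J}\mu_jp_j\Big),$$

provided this vector is nonzero. Let $\Delta_t$ be the product of all recorded numbers. It has polynomially many factors, each of polynomial length.

We claim that $z_t$ is carried by hyperplanes $v\cdot I=\beta$ with $v\in N_t$ and $\beta\in\mathbb Z/(\Delta_t\cdots\Delta_T)$. This is vacuous for $t=T+1$. Assume it for $t+1$. Since the data are integers, all offsets $\beta_i$ in period $t$ lie in $\mathbb Z/(\Delta_{t+1}\cdots\Delta_T)$. Substitute $y=A_tI$ in (3), multiply by $\theta_J$, and divide by the recorded divisor. This proves the claim for $t$.

Set $Q_0=\Delta_1\cdots\Delta_T$ and $Q_t=Q_{t-1}\Delta_t$. By Proposition 4.2, some $x_J(A_tI)$ is optimal. By Cramer's rule it lies in $\mathbb Z^k/Q_t$. □

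Call a policy a *grid policy* if it always chooses $x_t\in\mathbb Z^k/Q_t$. Under such a policy, $I_{t+1}\in\mathbb Z^d/Q_t$. Let $M$ be the product of the denominators of all the probabilities, and put

$$\eta=1/(MQ_T).$$

The expected cost of a grid policy is a multiple of $\eta$. By Proposition 6.2 some grid policy is optimal. Hence

$$z^*=0\quad\text{or}\quad z^*\ge\eta.\tag{7}$$

## 7 An FPTAS for one stock or two dimensions

Choose positive integers $R_t$ of polynomial length such that $R_1\ge\|I_1\|$ and

$$R_{t+1}\ge\|A_t\|R_t+\max_{x\in X_t}\|x\|+\max\|D_t\|.$$

Put $S_t=[-R_t,R_t]^d$. Every transition from $S_t$ ends in $S_{t+1}$. Given a function $\tilde z_{t+1}$, define

$$\tilde\Phi_t(I,x)=c_t(x)+E\,(h_t+\tilde z_{t+1})(A_tI+Bx-D_t),\qquad \bar z_t(I)=\min_{x\in X_t}\tilde\Phi_t(I,x).$$

> **Procedure FPTAS**
>
> 1. Set $K\leftarrow1+\epsilon/(4T^2)$ and $\tilde z_{T+1}\equiv\eta$.
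> 2. For $t=T,\dots,1$, set $W_t\leftarrow\mathbf{ApxSet}(\bar z_t,S_t,K,\eta)$, and let $\tilde z_t$ be the maximum of the functions in $W_t$.
> 3. Set $V\leftarrow K^T\tilde z_1(I_1)-\eta$. Return $V$ if $V\ge\eta$, and $0$ otherwise.
> 4. At state $I$ in period $t$, the policy minimizes $\tilde\Phi_t(I,\cdot)$ over $X_t\cap(\mathbb Z^k/Q_t)$.

Algorithm 2: The approximation scheme.

*Proof of Theorem 3.1.* Note that $K^{T^2}\le e^{\epsilon/4}\le1+\epsilon/2$.

*The value functions.* We show by backward induction that

$$\tilde z_t\le z_t+\eta\le K^{T+1-t}\tilde z_t\quad\text{on }S_t.\tag{8}$$

This is clear for $t=T+1$. If it holds for $t+1$, then nonnegativity of the costs gives

$$\bar z_t\le z_t+\eta\le K^{T-t}\bar z_t\le2\bar z_t\quad\text{on }S_t.$$

The function $\bar z_t$ is convex, Lipschitz and at least $\eta$. By Proposition 6.1, Theorem 5.1 applies with $\varphi=\bar z_t$ and $\psi=z_t+\eta$. It yields (8).

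*The returned value.* By (8),

$$z^*\le V\le z^*+\tfrac\epsilon2(z^*+\eta).$$

If $z^*=0$, then $V<\eta$ and the algorithm returns $0$. Otherwise (7) gives $\eta\le z^*\le V\le(1+\epsilon)z^*$.

*The policy.* Define $\Phi_t$ like $\tilde\Phi_t$, with $z_{t+1}+\eta$ in place of $\tilde z_{t+1}$. Then $\tilde\Phi_t\le\Phi_t\le K^T\tilde\Phi_t$ on $S_t\times X_t$.

Let $I\in S_t\cap(\mathbb Z^d/Q_{t-1})$. By Proposition 6.2, the grid in Step 4 contains an optimal action. So the chosen action $\hat x$ satisfies

$$\Phi_t(I,\hat x)\le K^T(z_t(I)+\eta).$$

By backward induction, the policy's expected cost $J_t(I)$ from such a state satisfies

$$J_t(I)+\eta\le K^{T(T+1-t)}(z_t(I)+\eta).$$

Thus $J_1(I_1)\le z^*+\frac\epsilon2(z^*+\eta)$. If $z^*>0$, this is at most $(1+\epsilon)z^*$ by (7). If $z^*=0$, then $J_1(I_1)$ is a multiple of $\eta$ smaller than $\eta$, so it is zero.

*Running time.* Put $L_{T+1}=1$ and $L_t=1+\|A_t\|(L_{t+1}+\operatorname{Lip}h_t)$. By induction, $\bar z_t$ and $\tilde z_t$ are $L_t$-Lipschitz. On $S_t$, both are bounded by

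$$U=\eta+\sum_s\Big(\max_{X_s}c_s+\max_{S_{s+1}}h_s\Big).$$

The logarithms of $L_t$, $U$, $R_t$ and $1/\eta$ are polynomially bounded. By Theorem 5.1, each call to ApxSet therefore makes polynomially many iterations.

The rounding bounds the length of every stored coefficient by a fixed polynomial. Since $d$ is fixed, the vertices in Algorithm 1 can be listed in polynomial time. Evaluating $\bar z_t(I)$ is a linear program of polynomial size in which $I$ enters only the right-hand side. An optimal dual solution supplies a tangent.

Finally, Step 4 is a mixed-integer linear program with $k\le2$ integer variables. Such programs are solvable in polynomial time when the number of integer variables is fixed [Len83]. □

## 8 Extensions

### 8.1 General linear dynamics

**Proposition 8.1.** *Keep Conditions 2 and 3, and allow dynamics $I_{t+1}=A_tI_t+B_tx_t-D_t$ with arbitrary deterministic rational matrices. For $d=2$ and any fixed action dimension, there is an FPTAS. For $d=3$, the two hardness statements of Theorem 3.2 hold even with scalar actions.*

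*Proof.* For $d=2$, take $x'=B_tx$ as the action, with cost $\min\{c_t(x):x\in X_t,\ B_tx=x'\}$. In fixed dimension, Fourier–Motzkin elimination describes this cost and its domain in polynomial time. The result is a $(2,2)$-program. The case $d=3$ is proved at the end of the Appendix. □

### 8.2 Integer actions and random coefficients

The univariate framework of [HKL+14] has integer actions and allows random coefficients in the dynamics. Neither feature can be added to Theorem 3.1 in general.

**Proposition 8.2.** *Unless P = NP, no polynomial-time algorithm has a finite approximation ratio for $(2,2)$-programs with integer actions. The same holds for $(2,1)$-programs in which $A_t$ may depend on $D_t$.*

*Proof.* Take a subset-sum instance with positive weights $a_1,\dots,a_T$ and target $\sigma$. Superscripts denote coordinates.

For integer actions, start at $0$, let $A_t$ be the identity and $D_t=0$, and let $X_t$ be the segment from $(0,0)$ to $(a_t,1)$. Charge only the final cost $|I^1-\sigma|$. The optimum is zero exactly when the instance is solvable.

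For random coefficients, let $X_t=\{0\}$ and start at $(\sigma^2,-\sigma)$. In period $t$, with probability $1/2$ each, keep the state or apply

$$(I^1,I^2)\mapsto(I^1+2a_tI^2+a_t^2,\ I^2+a_t).$$

The identity $I^1=(I^2)^2$ is preserved. Charge only the final cost $(1-I^1)^+$. The optimum is positive exactly when the instance is solvable. □

## 9 Concluding remarks and future research

For the programs studied here, a second state variable does not prevent relative approximation. A third does, unless only one variable is controlled. The algorithm is the same in all tractable cases, and only the bound on the number of crease directions differs.

Our reduction uses exponentially large numbers, time-varying data, and demands that are correlated across products. We do not know whether the three-product problem has an FPTAS when the products' demands are independent. We have also made no attempt to optimize the exponents in Theorems 4.4 and 5.1.

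## References

[AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74:97–114, 2008.

[BI75] E.M. Bronshteyn and L.D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16:852–853, 1975.

[CDJ14] W. Chen, M. Dawande, and G. Janakiraman. Fixed-dimensional stochastic dynamic programs: An approximation scheme and an inventory application. *Operations Research*, 62:81–103, 2014.

[Dud74] R.M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

[Eva67] R.V. Evans. Inventory control of a multiproduct system with a limited production resource. *Naval Research Logistics Quarterly*, 14:173–184, 1967.

[FJ13] J. Fearnley and M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. arXiv:1302.3109, 2013.

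[Gir26] R. Girard. Exact value functions and sensitivities for energy storage by fast Legendre transforms. arXiv:2610.31213, 2026.

[HKL+14] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics*, 28:1725–1796, 2014.

[HKM+09] N. Halman, D. Klabjan, M. Mostagir, J. Orlin, and D. Simchi-Levi. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research*, 34:674–685, 2009.

[HN19] N. Halman and G. Nannicini. Toward breaking the curse of dimensionality: An FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. *SIAM Journal on Optimization*, 29:1131–1163, 2019.

[Kel60] J.E. Kelley. The cutting-plane method for solving convex programs. *Journal of the SIAM*, 8:703–712, 1960.

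[Lan22] G. Lan. Complexity of stochastic dual dynamic programming. *Mathematical Programming*, 191:717–754, 2022.

[Len83] H.W. Lenstra. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8:538–548, 1983.

[MSW04] K. Murota, H. Saito, and R. Weismantel. Optimality criterion for a class of nonlinear integer programs. *Operations Research Letters*, 32:468–472, 2004.

[PP91] M.V.F. Pereira and L.M.V.G. Pinto. Multi-stage stochastic optimization applied to energy planning. *Mathematical Programming*, 52:359–375, 1991.

[Tra06] S. Travers. The complexity of membership problems for circuits over sets of integers. *Theoretical Computer Science*, 369:211–229, 2006.

[ZS20] S. Zhang and X.A. Sun. On distributionally robust multistage convex optimization: New algorithms and complexity analysis. arXiv:2010.06759, 2020.

## Appendix

## A Hardness results

We start from the following problem.

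**Problem:** Quantified subset sum

**Instance:** Nonnegative integers $a_1,\dots,a_n,\sigma$, and quantifiers $\mathsf Q_1,\dots,\mathsf Q_n$.

**Question:** Does $\mathsf Q_ny_n\cdots\mathsf Q_1y_1:\ \sum_ia_iy_i=\sigma$ hold, where each $y_i$ ranges over $\{0,1\}$?

It is PSPACE-complete [Tra06; FJ13, Lemma 2]. In [FJ13] each move selects one of two numbers. Subtracting the smaller number from both, and from the target, gives the form above.

### A.1 A concave recurrence

**Problem:** Concave recurrence

**Instance:** Integers $s_0,\theta$, and for $r=1,\dots,n$, integers $\alpha_r,\beta_r$ and numbers $b_r,\gamma_r\in\mathbb Z\cup\{\infty\}$, with $\gamma_n=\infty$.

**Question:** Is $G_n(s_0)\ge\theta$, where $G_0(s)=s$ and

$$G_r(s)=\min\{s+\gamma_r,\ \ G_{r-1}(s)+b_r,\ \ G_{r-1}(s+\alpha_r)+G_{r-1}(s+\beta_r)\}\,?\tag{9}$$

Each $G_r$ is concave and piecewise linear, has slopes in $[1,2^r]$, and maps integers to integers.

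**Lemma A.1.** *The concave recurrence problem is PSPACE-hard.*

*Proof.* Take a quantified subset-sum instance and double all its numbers. Let $P\ge2$ be a power of two larger than $\sigma+\sum_ia_i$. Add $P$ to every weight, add $n$ innermost existential variables of weight $P$, and add $nP$ to the target. Reduction modulo $P$ shows that the new equation implies the old one. Conversely, if the old equation holds, the new variables can bring the number of chosen weights up to $n$. So we may assume that $\sigma$ and all weights are even, and that $P\le a_i<2P$.

Put $q_0(s)=s^2$ and

$$q_r(s)=\begin{cases}q_{r-1}(s)+q_{r-1}(s+a_r)&\text{if }\mathsf Q_r=\forall,\\ \min\{q_{r-1}(s),\,q_{r-1}(s+a_r)\}&\text{if }\mathsf Q_r=\exists.\end{cases}$$

Then $q_n(-\sigma)=0$ if the formula is true, and $q_n(-\sigma)\ge4$ otherwise.

We will store $q_r$, minus a known quadratic, near the origin. Shifting the quadratic creates an unwanted linear term. We cancel it using a table of linear functions stored far to the right.

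*The table.* Let $Y=2^{n+2}P^2+\sigma+\sum_ia_i$. One step of (9) gives $G_1(s)=\min\{s+Y,2s\}$. Take $\log P$ further steps with $b=\gamma=\infty$, $\alpha=0$, and $\beta=-2Y,-4Y,\dots,-PY$. They produce

$$F_0(s)=\sum_{i=0}^{P-1}G_1(s-2iY).$$

For $j=0,\dots,P$, this function is affine on $[(2j-1)Y,(2j+1)Y]$ with slope $2P-j$. Moreover,

$$F_0(2jY)=Yj(j+2)-2Y(P-j)(P-j-1).$$

*The invariant.* We construct $F_1,\dots,F_n$, each by one more step of (9) with $\gamma=\infty$. For $|s|\le Y-\sum_{i\le r}a_i$ they will satisfy

$$2F_r(s)=q_r(s)-w_rs^2+\lambda_rs+\mu_r,\tag{10}$$

$$F_r(2jY+s)=F_r(2jY)+w_r(2P-j)s\qquad(1\le j\le P).\tag{11}$$

Here $w_r\ge1$ and $\lambda_r\le2^{r+2}P$ are integers, and $\mu_r$ is an even integer. For $r=0$, take $w_0=1$, $\lambda_0=4P$ and $\mu_0=2F_0(0)$.

For step $r$, write $a=a_r$, and let $F,q,w,\lambda,\mu$ denote the objects with index $r-1$.

*Case 1: $\mathsf Q_r=\forall$.* Set $F_r(s)=F(s)+F(s+a)$. Then (10) and (11) hold with

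$$w_r=2w,\qquad\lambda_r=2\lambda-2wa,\qquad\mu_r=2\mu+\lambda a-wa^2.$$

Also $F_r(2jY)=2F(2jY)+w(2P-j)a$ for $1\le j\le P$.

*Case 2: $\mathsf Q_r=\exists$.* Let $j=2P-a$, so that $1\le j\le P$. Let $b$ be the integer $F(2jY)+(\lambda a-wa^2)/2$, and set

$$F_r(s)=\min\{F(s)+b,\ \ F(s+a)+F(s+2jY)\}.$$

For $s$ in the stated range, (11) gives $F(s+2jY)=F(2jY)+was$. By (10), the two terms of the minimum, when doubled, are

$$q(s)-ws^2+\lambda s+\mu+2b\qquad\text{and}\qquad q(s+a)-ws^2+\lambda s+\mu+2b.$$

So (10) holds with $w_r=w$, $\lambda_r=\lambda$ and $\mu_r=\mu+2b$.

Now let $s\ge Y$. All slopes of $F$ are at least $1$, so the second term minus the first is

$$[F(s+a)-F(s)]+[F(s+2jY)-F(2jY)]-\tfrac12(\lambda a-wa^2)\ \ge\ s-\tfrac12\lambda a\ \ge\ 0.$$

Thus $F_r=F+b$ on $[Y,\infty)$, and (11) is preserved.

*Conclusion.* The construction needs the values $F_r(2jY)$ only for the indices $j=2P-a_i$. The formulas above compute them, and all the parameters, in polynomial time. Put

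$$s_0=-\sigma,\qquad\theta=1+\tfrac12(\mu_n-\lambda_n\sigma-w_n\sigma^2).$$

By (10), $F_n(s_0)=\theta-1+q_n(-\sigma)/2$. This is at least $\theta$ exactly when the formula is false. Since PSPACE is closed under complement, the lemma follows. □

### A.2 Three products on one machine

Take an instance of the concave recurrence problem with $n$ steps. Let $\Lambda$ be $1$ plus the sum of the absolute values of all its finite numbers, and define

$$E_r=\Big\{s\in\mathbb R:\ |s-s_0|\le1+\sum_{i>r}(|\alpha_i|+|\beta_i|)\Big\}.$$

If $s\in E_r$ and $r\ge1$, then $s$, $s+\alpha_r$ and $s+\beta_r$ lie in $E_{r-1}$. On $E_r$ we have $|s|\le\Lambda$, and by induction $|G_r(s)|\le2^r\Lambda$.

Replace every infinite parameter by $\Gamma=2^{n+1}\Lambda$. By these bounds, no $G_r$ changes on $E_r$. Put $\gamma_0=0$ and $H=3\Gamma$.

The machine has capacity $8H$. Time consists of rounds $r=n,n-1,\dots,1$, each with the three periods below. In each period some products are *free*, meaning that they cost nothing to make.

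| Period | Free products | Demand |
|---|---|---|
| 1 | 1 | $(0,0,0)$ |
| 2 | 2, 3 | $(H-\alpha_r,\,0,\,3H)$, $(H-\beta_r,\,3H,\,0)$ or $(2H-b_r,\,H+b_r,\,H)$, each with probability $1/3$ |
| 3 | 1, 2, 3 | $(14H+\gamma_r-\gamma_{r-1},\,3H,\,3H)$ |

Table 2: Round $r$. All demands are nonnegative.

We regard policies as functions of the demand history. An inventory vector $I\ge0$ is *$r$-safe* if, starting from $I$, some policy for rounds $r,\dots,1$ makes only free products and never has a backlog. Extra stock cannot cause a backlog, so we may assume that such a policy always uses the full capacity.

For an inventory vector held when $r$ rounds remain, write

$$s=I^1+I^2+I^3-2H-\gamma_r,\qquad y=I^2+I^3.$$

**Lemma A.2.** *Let $I\ge0$ and $s\in E_r$. Then $I$ is $r$-safe if and only if $y\le2H+G_r(s)$.*

*Proof.* The inequality $I^1\ge0$ is equivalent to

$$y\le2H+s+\gamma_r.\tag{12}$$

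This settles the case $r=0$. Let $r\ge1$, assume the lemma for $r-1$, and write $G=G_{r-1}$.

Primes denote values at the end of the round. Under full production, the three demand outcomes give $s'=s+\alpha_r$, $s'=s+\beta_r$ and $s'=s$, respectively.

Write the stocks of products 2 and 3 just after production in period 2 as $3H+u$ and $3H+v$. Then

$$u+v=y+2H.\tag{13}$$

Let $D$ be the demand in period 2, and let $x$ be the production in period 3. The final stocks of products 2 and 3 are $u-D^2+x^2$ and $v-D^3+x^3$. If both are nonnegative, then

$$y'\ge(u-D^2)^++(v-D^3)^+.\tag{14}$$

*Necessity.* Suppose $I$ is $r$-safe. Apply (14) and the induction hypothesis to the three outcomes, using (13) for the third. We get

$$u\le2H+G(s+\alpha_r),\qquad v\le2H+G(s+\beta_r),\qquad y-b_r\le2H+G(s).\tag{15}$$

By (13), the first two inequalities sum to $y\le2H+G(s+\alpha_r)+G(s+\beta_r)$. Together with the third and (12), this says that $y\le2H+G_r(s)$.

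*Sufficiency.* Suppose $y\le2H+G_r(s)$. Then we can choose $u,v\ge0$ satisfying (13) and (15). Each of $y,u,v$ is at most $2H+\Gamma\le3H$.

In period 1, make $8H$ units of product 1. In period 2, make $3H+u-I^2$ units of product 2 and $3H+v-I^3$ units of product 3. These amounts are nonnegative and sum to $8H$. Every coordinate of $D$ is at most $3H$, so no backlog arises.

In period 3, take $x^2=(D^2-u)^+$ and $x^3=(D^3-v)^+$, each at most $3H$. Use the remaining capacity for product 1. Products 2 and 3 end with nonnegative stocks, and (14) holds with equality.

In the first outcome $y'=u$, and in the second $y'=v$. In the third,

$$y'=\max\{0,\ u-H-b_r,\ v-H,\ y-b_r\}.$$

The first three entries are at most $H+2\Gamma=2H-\Gamma\le2H+G(s)$, and (15) bounds the last. So $y'\le2H+G(s')$ in every outcome.

Since $G(s')\le s'+\gamma_{r-1}$, product 1 also ends with nonnegative stock. By the induction hypothesis, the final inventory is $(r-1)$-safe. □

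*Proof of Theorem 3.2.* Start from the nonnegative inventory

$$I=(\Gamma+s_0-\theta,\ 2H+\theta,\ 0).$$

Since $\gamma_n=\Gamma$, it has $s=s_0$ and $y=2H+\theta$. Charge $\pi\ge1$ for each unit of production that is not free. In each period, charge $\pi$ per unit of backlog and $h\in\{0,1\}$ per unit of stock. The horizon is $T=3n$.

Suppose that $G_n(s_0)\ge\theta$. Then $I$ is $n$-safe by Lemma A.2, so

$$z^*\le hT(\|I\|_1+8HT).\tag{16}$$

Suppose instead that $G_n(s_0)\le\theta-1$. Put $\rho=2^{-n-2}$. The slopes of $G_n$ are at most $2^n$, so $G_n(s_0+3\rho)<\theta$. By Lemma A.2, the vector $I+(\rho,\rho,\rho)$ is not $n$-safe.

Assume that some policy from $I$ costs at most $\pi\rho$ in every scenario. In each scenario, its total non-free production plus any one backlog is then at most $\rho$. Omit the non-free production and start from $I+(\rho,\rho,\rho)$. No backlog occurs, which is a contradiction. Every scenario has probability $3^{-n}$, so

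$$z^*\ge\pi\rho\,3^{-n}.\tag{17}$$

With $h=0$ and $\pi=1$, the bounds (16) and (17), together with Lemma A.1, show that deciding whether $z^*=0$ is PSPACE-hard.

Now let $h=1$. Then $z^*>0$, because product 2 is held in the first period. Let $\mathcal L_0$ be the length of the instance with $\pi=1$, and take $\pi=2^{\mathcal L_0^c}$ for an integer $c\ge2$. The new length is $\mathcal L=O(\mathcal L_0^{c+1})$. The ratio of (17) to (16) is at least $2^{\mathcal L_0^c-O(\mathcal L_0)}$. If $c>\nu(c+1)$, this exceeds $2^{\mathcal L^\nu}$ for all large $\mathcal L_0$. This proves the theorem for the three-product problem.

To obtain a $(3,2)$-program, require full production. The bound (16) was obtained by such a policy, and (17) holds for all policies. Take $(I^2,I^3,I^1+I^2+I^3)$ as the state and $(x^2,x^3)$ as the action. The third coordinate no longer depends on the action, and the constant $8H$ is absorbed into its noise. Conditions 1–3 hold, with every $A_t$ equal to the identity.

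For any other $d\ge3$ and $k\ge2$, add dummy state coordinates and fix the additional action coordinates at zero. □

*Proof of Proposition 8.1 for $d=3$.* Let $e_1,e_2,e_3$ be the unit vectors. Absorb constant production into the noise. The policy of Lemma A.2 then makes no choice in period 1, and chooses a bounded multiple of $e_2-e_3$ in period 2. In period 3 it adds

$$x^2(e_2-e_1)+x^3(e_3-e_1),\qquad x^2,x^3\in[0,3H].$$

Allow only these actions, and split period 3 into two periods with no cost or demand between them. Every action is now scalar, and (16) and (17) remain valid. □
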